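\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Dl}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dpe}{\texttt{DPE}}
\newcommand{\Rmm}{\mathcal{R}_{\mathrm{minmax}}}
\newcommand{\Rkn}{\mathcal{R}_{\mathrm{known}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

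\title{Minimax Regret in Linear Bandits with Adaptively Collected Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in $d$-dimensional linear bandits with finitely many arms, when the learner starts from a log that was itself collected adaptively. Existing optimality results require the log to come from a fixed design. We determine the minimax regret, up to logarithmic factors, for every offline spectrum and every amount of variability in the offline Gram matrix. If that matrix is confined between $V$ and $\kappa V$, then in the worst case the log is worth as much as a fixed-design log with Gram matrix $V/\gamma$, where $\gamma=1+d\min\{\kappa-1,1\}^2$. Adaptivity is therefore free while the Gram matrix fluctuates by a relative amount $d^{-1/2}$, and it divides the effective sample size by $d$ once the fluctuation is constant. Our main result is that the full loss persists when the learner is given the logging policy. We construct a deterministic policy on $O(d)$ arms whose log covers all directions evenly, up to a logarithmic factor, and has nearly the same distribution for every value of a $\tilde\Omega(d)$-dimensional part of the parameter in a ball of $\tilde\Omega(\sqrt d)$ standard errors. Hence no estimator or debiasing method can improve in general on the self-normalized confidence ellipsoid by more than logarithmic factors. In particular, a well-explored log of about $dT$ samples, which under a fixed design reduces the regret over $T$ rounds from $\sqrt{dT}$ to $\sqrt T$, can be essentially worthless.
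\end{abstract}

\section{Introduction}

A bandit algorithm pays for what it learns by taking actions that turn out to be poor \citep{thompson,robbins,ls}. In recommendation and health care this cost is substantial, and one hopes to reduce it by starting from a log of earlier interactions.

We work with linear bandits. There are $K$ arms $a\in\R^d$ with mean rewards $\ip a\theta$, and the learner sees a log before playing $T$ online rounds. \citet{vijayan} obtained regret $\tilde O(\sqrt{d_{\mathrm{eff}}T}+d^2)$ in this setting, where $d_{\mathrm{eff}}\le d$ counts the directions in which the Gram matrix of the log is small. They assume that the logged arms were fixed before any reward was seen, and so do the results that followed \citep{chandak-a,chandak-b}. Many logs, however, are written by an earlier learning system. \citet{vijayan} leave this case open, and suggest that it cannot be analyzed without information about the logging policy. This raises two questions.
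\begin{center}
\emph{How much is an adaptively collected log worth?\\
Does it help to know the policy that collected it?}
\end{center}
For multi-armed bandits there is little to say. If arm $a$ is sure to be logged $n_a$ times, its first $n_a$ rewards form a fixed design. In a linear bandit, a direction can be well covered although no particular arm is sure to be logged. The usual tool is then the confidence ellipsoid of \citet{abbasi}, whose radius is about $\sqrt d$ standard errors, against $\sqrt{\log K}$ for a fixed design. It is known that adaptivity can inflate the error in \emph{one} direction by $\sqrt d$ \citep{lattimore23,khamaru}. This answers neither question. A single uncertain direction can be relearned online with regret $\tilde O(\sqrt T)$, and these lower bounds do not address estimators that are built for the policy in use.

\paragraph{Current work.} Let the Gram matrix of the log lie between $V$ and $\kappa V$, where $V$ has eigenvalues $\nu_1\le\dots\le\nu_d$. We show that, up to logarithmic factors, the minimax regret is
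\begin{equation}\label{eq:rate}
\min\{T,\sqrt{DT}\},\qquad D=\max_{1\le k\le d}\min\Big\{k,\frac{\gamma T}{\nu_k}\Big\},\qquad \gamma=1+d\min\{\kappa-1,1\}^2 .
\end{equation}
The upper bound does not require the logging policy. For $\kappa$ of order $\log d$ or more, the lower bound holds even when the policy is deterministic and known.

\paragraph{Contributions.}
\begin{itemize}
\item We give a phased elimination algorithm with a regret bound for arbitrary logs (Theorem~\ref{thm:any}). A variant attains \eqref{eq:rate}, and we prove a matching lower bound for every spectrum and every $\kappa$, using at most $5d$ arms (Theorem~\ref{thm:minimax}).
\item We show that disclosing the logging policy does not remove the factor $d$ (Theorem~\ref{thm:known}).
\item We show that the log of a known policy can hide every point of a nearly full-size ball in a subspace of dimension $\tilde\Omega(d)$ (Theorem~\ref{thm:blind}). This limits every use of such a log, including estimation and offline policy selection.
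\end{itemize}
The proofs must deal with three difficulties.

(a) \emph{An adaptive log cannot be divided among phases.} Its parts are dependent through the choice of arms. We add noise that makes the martingale part of the estimation error exactly Gaussian, and remove the remainder by a change of measure (Lemma~\ref{lem:transfer}).

(b) \emph{Many directions must be hidden at once.} We build low-dimensional experiments that cover a coordinate while leaking only $O(1/d)$ information about its sign. Nearly $d$ of them can then run side by side.

(c) \emph{A known policy has no private information.} Everything it reacts to is in the log. We split the sign into shares stored in other coordinates. The policy samples one share until the evidence about it happens to cancel, learns all the other shares, and then plays an arm in which the undecided share offsets the sign (Algorithm~\ref{alg:logger}).

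\paragraph{Organization of the paper.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:dpe} contains the algorithm and the minimax theorem. Section~\ref{sec:known} treats known logging policies. Proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Bandits with offline data.} The multi-armed case was studied by \citet{shivaswamy} and \citet{cheung}. For linear bandits, \citet{vijayan} match their upper bound in the well-explored and poorly explored regimes. \citet{chandak-b} use Gaussian widths to obtain matching bounds on the unit ball under partial coverage, and point out that adaptive designs are harder to handle. \citet{chandak-a} also work with fixed designs. \citet{han} treat logs whose rewards are biased relative to the online environment. In the present paper the offline and online reward distributions are identical.

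\paragraph{Inference from adaptively collected data.} \citet{laiwei} proved asymptotic normality of least squares when the Gram matrix is asymptotically deterministic. Our parameter $\kappa$ is a finite-sample form of their stability condition. Corrections for adaptivity include online debiasing \citep{deshpande} and reweighting by the known logging probabilities \citep{hadad}. Prompted by a question of \citet{vakili}, \citet{lattimore23} showed, in continuous time, that the self-normalized bound for least squares cannot be improved even for one fixed direction. \citet{khamaru} prove a corresponding minimax bound for one coordinate, with the supremum taken over sampling rules as well as parameters; see also \citet{lin}. These are the closest results to our lower bounds. Ours cover $\tilde\Omega(d)$ directions simultaneously and use $O(d)$ arms, and those of Section~\ref{sec:known} fix the sampling rule before the estimator.

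\paragraph{Techniques that we borrow.} Regularized phased elimination with a greedy design follows \citet{valko} and \citet{liscarlett}. Gaussian splitting of offline data among phases appears in \citet{chandak-b}. Controlling adaptivity by noise addition and a change of measure is an idea from adaptive data analysis \citep{dwork}. Writing a sign as a product of random signs is the standard parity scheme for secret sharing.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Pulling an arm $a\in\A\subset\R^d$, offline or online, returns $\ip a\theta+\eta$, where $\eta\sim\Nor(0,1)$ is independent of the past.

\begin{assumption}\label{ass}
The set $\A$ spans $\R^d$ and has at most $K$ elements. Every $a\in\A$ satisfies $\|a\|\le1$ and $|\ip a\theta|\le1$.
\end{assumption}

A \emph{logger} is a possibly randomized rule that, given the arms and rewards so far, either chooses another arm or stops. It makes a bounded number of pulls. Its output is the log $\Dl=((a_s,y_s))_{s\le\Toff}$, with Gram matrix $\Voff=\sum_sa_sa_s^\top$. The learner sees $\A$ and $\Dl$, and then plays $A_1,\dots,A_T$. Its regret is
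\[
\mathrm{Reg}=\sum_{t=1}^T\max_{a\in\A}\ip{a-A_t}\theta .
\]

\begin{definition}
For $V\succ0$ and $\kappa\ge1$, a logger is \emph{$(V,\kappa)$-stable} if $V\preceq\Voff\preceq\kappa V$ on every run.
\end{definition}

A fixed design with Gram matrix $V$ is $(V,1)$-stable. Fix $K,T,\kappa$ and a spectrum $0<\nu_1\le\dots\le\nu_d$. We compare two minimax values:
\[
\Rmm=\sup_{\A,V}\ \inf_{\mathrm{Alg}}\ \sup_{\pi,\theta}\ \E\,\mathrm{Reg},
\qquad
\Rkn=\sup_{\A,V,\pi}\ \inf_{\mathrm{Alg}}\ \sup_{\theta}\ \E\,\mathrm{Reg}.
\]
Here $V$ has eigenvalues $\nu_1,\dots,\nu_d$, the logger $\pi$ is $(V,\kappa)$-stable, and $(\A,\theta)$ satisfies Assumption~\ref{ass}. In $\Rkn$ the learner knows the logger, so $\Rkn\le\Rmm$.

\paragraph{Notation.} We write $\|x\|_M^2=x^\top Mx$, and $\lambda_k(M)$ for the $k$-th smallest eigenvalue of $M$. The letters $c,C$ denote positive universal constants. The \emph{affinity} of two laws is $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over products, does not decrease when a common Markov kernel is applied, and satisfies $1-\mathrm{aff}\le\mathrm{TV}\le\sqrt{2(1-\mathrm{aff})}$.

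\paragraph{Self-normalized bound.} Let $S=\sum_sa_s\eta_s$ be the offline noise vector. Theorem~1 of \citet{abbasi} states that for any logger and any fixed $M\succ0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sn}
\|S\|^2_{(M+\Voff)^{-1}}\le\log\frac{\det(M+\Voff)}{\det M}+2\log\frac1\delta .
\end{equation}

\section{Discounted Phased Elimination (\dpe)}\label{sec:dpe}

\dpe{} (Algorithm~\ref{alg:dpe}) runs for at most $l_{\max}=\lceil\log_2(4T/\delta)\rceil$ phases, where $\delta\in(0,1/2]$. It receives the log in summarized form: a \emph{center} $\theta^{(l)}$ for each phase, and a matrix $U\succeq0$ that says how far the centers can be trusted. The matrix $U$ will be a discounted Gram matrix.

\begin{algorithm}[ht]
\caption{\textsc{Discounted Phased Elimination} (\dpe); halts after $T$ pulls}\label{alg:dpe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\A$, $T$, $\delta$, $U$, centers $\theta^{(1)},\dots,\theta^{(l_{\max})}$.
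\STATE $\A_1\gets\A$; \ $V_0\gets|\A|^{-1}\sum_{a\in\A}aa^\top$; \ $w\gets2+\sqrt{2\log(2Kl_{\max}/\delta)}$.
\FOR{$l=1,\dots,l_{\max}$}
\STATE $M_l\gets V_0+U$; \ $r_l\gets U\theta^{(l)}$.
\WHILE{some $a\in\A_l$ has $\|a\|_{M_l^{-1}}>2^{-l}/w$}
\STATE Pull the first such $a$ and observe $y$; \ $M_l\gets M_l+aa^\top$; \ $r_l\gets r_l+ya$.
\ENDWHILE
\STATE $\hat\theta_l\gets M_l^{-1}r_l$; \ $\A_{l+1}\gets\{a\in\A_l:\max_{a'\in\A_l}\ip{a'-a}{\hat\theta_l}\le2\cdot2^{-l}\}$.
\ENDFOR
\STATE Pull any surviving arm in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\paragraph{Effective dimension.} With the convention $T/0=\infty$, define
\[
D(U)=\max_{1\le k\le d}\min\Big\{k,\frac T{\lambda_k(U)}\Big\}.
\]
Then $D(U)\le d$, the function $D$ decreases as $U$ grows, and $D(U/\beta)\le\beta D(U)$ for $\beta\ge1$.

\subsection{Properties and correctness of \dpe}

\begin{lemma}\label{lem:count}
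Phase $l$ makes at most $2\cdot4^lw^2D(U)\,(1+\log(1+KT))$ pulls.
\end{lemma}

Let $\mathcal E$ be the event that in every completed phase $l$,
\begin{equation}\label{eq:E}
|x^\top U(\theta^{(l)}-\theta)|\le\|x\|_U\qquad\text{for all }x=M_l^{-1}a,\ a\in\A_l,
\end{equation}
where $M_l$ has its final value. This is all that \dpe{} needs from the log.

\begin{proposition}\label{prop:dpe}
Let $U$ and the centers be chosen before online play. Outside an event of probability $\delta$, the event $\mathcal E$ implies
$\mathrm{Reg}\le C\log(2KT/\delta)\sqrt{D(U)T}+\delta$.
\end{proposition}

The proofs are in Appendices~\ref{app:count} and~\ref{app:dpe}.

\subsection{Regret bounds for \dpe}

The event $\mathcal E$ holds whenever all centers satisfy $\|\theta^{(l)}-\theta\|_U\le1$. A routine application of \eqref{eq:sn} therefore gives a guarantee for arbitrary logs (Appendix~\ref{app:any}).

\begin{theorem}[Arbitrary loggers]\label{thm:any}
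Run \dpe{} with every center equal to $(V_0+\Voff)^{-1}\sum_sy_sa_s$, and with $U=\Voff/\beta$, where $\sqrt\beta=1+\sqrt{d\log(1+K\Toff)+2\log(1/\delta)}$. For every logger, with probability at least $1-2\delta$,
\[
\mathrm{Reg}\le C\log^{3/2}\!\big(2KT(1+\Toff)/\delta\big)\sqrt{D(\Voff/d)\,T}+\delta .
\]
\end{theorem}

This discounts the log by a factor of about $d$. When the Gram matrix is nearly deterministic, a smaller discount suffices, because the log can be turned into an approximate fixed-design observation.

\begin{lemma}[Transfer to a fixed design]\label{lem:transfer}
Let the logger be $(V,\kappa)$-stable with $\kappa\le2$. Let $Y$ be the least squares estimate plus fresh centered Gaussian noise with covariance $3V^{-1}-V^{-1}\Voff V^{-1}$, and let $Y_0\sim\Nor(\theta,3V^{-1})$. Then every measurable $f:\R^d\to[0,1]$ satisfies
\[
\E f(Y)\le\delta+e^{\Gamma/2}\sqrt{\E f(Y_0)},\qquad\text{where }\Gamma=(\kappa-1)^2\big(3d+8\log(1/\delta)\big).
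\]
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. Splitting $Y$ into centers gives the upper bound of the next theorem.

\subsection{Lower bound and minimax regret}

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $d,T\ge1$, $K\ge5d$, $\kappa\ge1$ and $0<\nu_1\le\dots\le\nu_d$. With $\gamma$ and $D=D(V/\gamma)$ as in \eqref{eq:rate},
\[
c\min\bigg\{T,\sqrt{\frac{DT}{\log(2d)}}\bigg\}\ \le\ \Rmm\ \le\ \min\Big\{2T,\ C\log^2(\kappa KT)\sqrt{DT}+\frac1T\Big\}.
\]
\end{theorem}

The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Table~\ref{tab} evaluates them in two regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Offline spectrum}&\textbf{Fixed design}&$\kappa=1+\varepsilon\le2$&$\kappa\ge2$\\
\hline
All eigenvalues $\nu$&$T/\sqrt\nu$&$(1+\varepsilon\sqrt d)\,T/\sqrt\nu$&$T\sqrt{d/\nu}$\\
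$k$ near zero, the rest $\nu$&$\sqrt{kT}+T/\sqrt\nu$&$\sqrt{kT}+(1+\varepsilon\sqrt d)\,T/\sqrt\nu$&$\sqrt{kT}+T\sqrt{d/\nu}$\\
\hline
\end{tabular}
\caption{Minimax regret up to logarithmic factors. Each entry is capped at $\min\{T,\sqrt{dT}\}$.}\label{tab}
\end{table}

The lower bound is assembled from small experiments that cover a coordinate without revealing its sign. We describe them in coordinates where $V=I$. Assumption~\ref{ass} is restored in Appendix~\ref{app:lower}.

\begin{definition}\label{def:cloak}
Fix an integer $n$, and number the coordinates of $\R^m$ from $0$. A \emph{cloak} with amplitude $\alpha$, spread $\kappa$ and leak $\zeta$ consists of a set $\Z\subset\R^m$ of at most $3m$ vectors of norm at most $3$ and, for each $\sigma\in\{\pm1\}$, a random pair $(\theta,\pi)$, with the following properties.
\begin{enumerate}
\item[(i)] The logger $\pi$ uses the arms $\Z/\sqrt n$ and is $(I,\kappa)$-stable, and $\theta_0=\sigma\alpha$.
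\item[(ii)] There is a random triple $(\tilde\Dl,\xi,v)$, whose law does not depend on $\sigma$, with $\xi_0=0$, $v_0=\alpha$ and $\|v\|\le1$, such that the laws of $(\Dl,\theta)$ and $(\tilde\Dl,\xi+\sigma v)$ have affinity at least $1-\zeta$.
\end{enumerate}
Coordinate $0$ is the \emph{carrier}. The cloak is \emph{public} if $\pi$ is a single deterministic logger, the same for both signs.
\end{definition}

\begin{lemma}\label{lem:private}
For all $\kappa>1$, $\zeta\in(0,1/20]$ and $n\ge1$, there is a cloak in $\R^2$ with spread $\kappa$, leak $\zeta$ and amplitude at least $\min\{\kappa-1,1\}/(8\sqrt{\log(3/\zeta)})$. Its parameter satisfies $\max_{z\in\Z}|\ip z\theta|\le1+|\psi|$ for a standard normal variable $\psi$.
\end{lemma}

The proof is in Appendix~\ref{app:private}. With $N$ cloaks we can hide a row of an $N\times N$ Hadamard matrix in the carriers. The hidden row decides which of the online arms is best, by a margin of $\alpha\sqrt N$ standard errors.

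\section{Disclosing the logging policy does not help}\label{sec:known}

In Lemma~\ref{lem:private}, different parameters are paired with different loggers, so the identity of the logger is itself informative. One might hope that the factor $d$ is only the cost of not knowing the logger. It is not.

\begin{theorem}[Known logger]\label{thm:known}
If $\kappa\ge C\log(2d)$, the lower bound of Theorem~\ref{thm:minimax} also holds for $\Rkn$. It is witnessed by a deterministic logger that makes at most $Cd\log^2(2d)\max\{T,\nu_d,d\}$ pulls.
\end{theorem}

Taking all eigenvalues equal to $T$ gives the following.

\begin{corollary}
For $T\ge d$, there are a set of at most $5d$ arms and a deterministic logger with $\Toff\le CdT\log^2(2d)$ and $TI\preceq\Voff\preceq C\log(2d)\,TI$, such that every learner who knows the logger has worst-case expected regret at least $c\sqrt{dT/\log(2d)}$.
\end{corollary}

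This log has $d_{\mathrm{eff}}\le1$ in the sense of \citet{vijayan}. A fixed design with the same Gram matrix would allow regret $\tilde O(\sqrt T)$.

\subsection{A public cloak}

The parameter is $\theta=\frac12(\sigma,\psi_1,\dots,\psi_b)$, where the \emph{shares} $\psi_i\in\{\pm1\}$ are uniformly random subject to $\prod_i\psi_i=\sigma$. The logger is Algorithm~\ref{alg:logger}. In it, $W_i$ denotes $n^{-1/2}$ times the sum of the rewards received so far from the arm $2e_i/\sqrt n$. Thus $2W_i$ is the log-likelihood ratio of $\psi_i=1$ against $\psi_i=-1$.

\begin{algorithm}[ht]
\caption{\textsc{Logger of the public cloak}}\label{alg:logger}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,b$}
\STATE Pull $2e_i/\sqrt n$ exactly $bn$ times, with one exception. If no tie has been declared yet, and $|W_i|\le\sqrt\zeta$ after $n$ or more pulls of this arm, declare a \emph{tie} at $i$ and move on at once.
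\ENDFOR
\STATE Let $J$ be the index of the tie, or $J=b$ if there was none.
\STATE $s\gets\prod_{i\ne J}\operatorname{sign}W_i$.
\STATE Pull $2(e_0-se_J)/\sqrt n$ exactly $n$ times.
\end{algorithmic}
\end{algorithm}

Each share has a constant chance of producing a tie, so logarithmically many shares suffice. The tied share has been sampled at least $n$ times, but its rewards say almost nothing about it. The other shares have been learned, so $\psi_J=s\sigma$. The last arm then covers the carrier and has mean zero for both values of $\sigma$.

\begin{lemma}\label{lem:public}
Let $\zeta\in(0,1/20]$, $b=\lceil C\log(1/\zeta)\rceil$ and $n\ge C\zeta^{-1}\log(1/\zeta)$, for a large enough constant $C$. The construction above is a public cloak in $\R^{b+1}$ with amplitude $1/2$, spread $4(b+2)$ and leak $\zeta$. Its parameter satisfies $\max_{z\in\Z}|\ip z\theta|\le2$.
\end{lemma}

Lemma~\ref{lem:public} and Theorem~\ref{thm:known} are proved in Appendices~\ref{app:public} and~\ref{app:known}.

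\subsection{A log that hides an entire ball}

For an $(I,\kappa)$-stable logger, \eqref{eq:sn} locates $\theta$ within distance $\tilde O(\sqrt d)$. The next theorem, proved in Appendix~\ref{app:blind}, shows that on a large subspace the log may reveal nothing finer.

\begin{theorem}\label{thm:blind}
Let $\delta\in(0,1/2]$, $L=\log(d/\delta)$ and $1\le k\le cd/L^2$. There are a deterministic $(I,CL)$-stable logger on at most $3d$ arms in $\R^d$, and a law $Q$ on logs, with the following property. For every $u\in\R^k$ with $\|u\|\le c\sqrt d/L$, there is a finitely supported prior on $\{\theta:(\theta_1,\dots,\theta_k)=u\}$ under which the law of the log is within total variation distance $\delta$ of $Q$.
\end{theorem}

A linear change of variables gives the same statement for any $V\succ0$.

\begin{corollary}\label{cor:any}
Consider any decision problem about $u$ in this ball, with loss in $[0,1]$, in which any further observations depend on $\theta$ only through $u$. Access to the log and to the logger lowers the minimax risk by at most $\delta$.
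\end{corollary}

Indeed, a procedure without the log can draw a substitute from $Q$. For example, take $\delta=1/10$ and two antipodal values of $u$. Then every estimator of $\theta_1$ errs by at least $c\sqrt d/\log(10d)$ with probability at least $2/5$ for some $\theta$, although its nominal standard error $\|e_1\|_{\Voff^{-1}}$ never exceeds $1$.

\begin{remark}
The loss can be prevented at logging time by a standard device \citep{rasines}. Show the logger only $y_s+g_s$, with fresh $g_s\sim\Nor(0,1)$, and record $y_s-g_s$. Given the logged arms, the recorded values form a fixed-design sample with noise variance $2$. Our results say that no comparable repair is possible in general once the log has been collected.
\end{remark}

\section{Conclusion and Future Work}

We determined the minimax regret of finite-armed linear bandits with adaptively collected offline data, up to logarithmic factors. Adaptivity divides the offline Gram matrix by $1+d\min\{\kappa-1,1\}^2$. Knowledge of the logging policy is not needed to attain this rate, and for $\kappa\ge C\log(2d)$ it does not improve the rate.

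\paragraph{Future work.} We have not determined $\Rkn$ for $1+d^{-1/2}\ll\kappa\ll\log d$, where disclosure may help. Our hard loggers are designed to be uninformative, and it remains open whether the logs of standard algorithms such as LinUCB or Thompson sampling can lose a polynomial factor. We have not optimized the logarithmic factors.

\appendix

\section{Proof of results in Section~\ref{sec:dpe}}

Assumption~\ref{ass} gives $V_0\succ0$, $\|\theta\|_{V_0}\le1$, and $aa^\top\preceq KV_0$ for every $a\in\A$.

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let the columns of $X$ be the $m\le T$ arms pulled in phase $l$. Each pull multiplies $\det M_l$ by at least $1+4^{-l}/w^2$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
\[
\frac m{2\cdot4^lw^2}\le\log\det\big(I+X^\top(V_0+U)^{-1}X\big).
\]
Put $D=D(U)$ and $k=\lfloor D\rfloor$. Use the spectral decomposition to write $(V_0+U)^{-1}=G_1+G_2$, where $G_1$ carries the $k$ largest eigenvalues. If $k=d$, then $G_2=0$. Otherwise $\min\{k+1,T/\lambda_{k+1}(U)\}\le D<k+1$, so $T/\lambda_{k+1}(U)\le D$. In both cases $G_2\preceq(D/T)I$. Also, $G_1\preceq V_0^{-1}$ has rank $k$. The right side above is therefore at most
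\[
\log\det(I+X^\top G_1X)+\operatorname{tr}(X^\top G_2X)\le k\log(1+Km)+mD/T\le D\,(1+\log(1+KT)).\qquad\square
\]

\subsection{Proof of Proposition~\ref{prop:dpe}}\label{app:dpe}

Fix a completed phase $l$ and an arm $a\in\A_l$. Put $x=M_l^{-1}a$, so that $\|x\|_{M_l}\le2^{-l}/w$. Then
\[
\ip a{\hat\theta_l-\theta}=-x^\top V_0\theta+x^\top U(\theta^{(l)}-\theta)+\sum_{t\text{ in phase }l}\ip x{A_t}\eta_t .
\]
The first term is at most $\|x\|_{M_l}$ in absolute value, and on $\mathcal E$ so is the second. The arms pulled in a phase are determined when it starts. Hence the third term is conditionally a centered Gaussian with variance at most $\|x\|_{M_l}^2$. Outside an event of probability $\delta$, it is bounded by $(w-2)\|x\|_{M_l}$ for all $l$ and $a$. In that case $\mathcal E$ implies $|\ip a{\hat\theta_l-\theta}|\le2^{-l}$ throughout.

It follows that an optimal arm is never eliminated and that every arm of $\A_{l+1}$ has gap at most $4\cdot2^{-l}$. Each pull in phase $l$ thus costs at most $8\cdot2^{-l}$; this also holds for $l=1$. The rounds after the last phase cost at most $4\cdot2^{-l_{\max}}T\le\delta$. With $F=2w^2D(U)(1+\log(1+KT))$, Lemma~\ref{lem:count} gives
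\[
\mathrm{Reg}\le8\sum_l\min\{2^{-l}T,\,2^lF\}+\delta\le32\sqrt{FT}+\delta.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

The common center $\hat\theta$ satisfies $\hat\theta-\theta=(V_0+\Voff)^{-1}(S-V_0\theta)$. Apply \eqref{eq:sn} with $M=V_0$, and note that $\Voff\preceq K\Toff V_0$. With probability at least $1-\delta$ we get $\|\hat\theta-\theta\|_{V_0+\Voff}\le\sqrt\beta$. Then $\|\hat\theta-\theta\|_U\le1$, and $\mathcal E$ holds by Cauchy--Schwarz. Now use Proposition~\ref{prop:dpe} and $D(U)\le\max\{1,\beta/d\}\,D(\Voff/d)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

After a linear change of variables, $V=I$. Realize the added noise as $(2I-\Voff)^{1/2}g+g'$, where $g,g'\sim\Nor(0,I)$ are independent of each other and of the log. Then
\[
Y=\theta+S'+B+g',\qquad S'=S+(2I-\Voff)^{1/2}g,\qquad B=(\Voff^{-1}-I)S .
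\]
The log ends at a bounded stopping time, so the exponential martingale gives $\E\exp(\ip xS-\frac12\|x\|^2_{\Voff})=1$ for every $x$. Integrating over $g$ first, we obtain $\E e^{\ip x{S'}}=e^{\|x\|^2}$. Thus $S'\sim\Nor(0,2I)$, and $\theta+S'+g'$ has the law of $Y_0$.

Since $S=\E[S'\mid\Dl]$, Jensen's inequality gives $\E e^{\|S\|^2/8}\le\E e^{\|S'\|^2/8}=2^{d/2}$. As $\|B\|\le(\kappa-1)\|S\|$, Markov's inequality shows that $\|B\|^2\le\Gamma$ with probability at least $1-\delta$. For fixed vectors $z$ and $B$, Cauchy--Schwarz and $f^2\le f$ give
\[
\E f(z+B+g')=\E\big[f(z+g')\,e^{\ip B{g'}-\|B\|^2/2}\big]\le e^{\|B\|^2/2}\sqrt{\E f(z+g')} .
\]
Apply this conditionally on $(\Dl,g)$ with $z=\theta+S'$, on the event $\|B\|^2\le\Gamma$. Concavity of the square root finishes the proof. \hfill$\square$

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax}}\label{app:upper}

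The bound $2T$ is trivial. Let $\delta=1/(7T^2)$ and $L=\log(\kappa KT)$. We choose centers and $U=V/\beta$, with $\beta\le CL^2\gamma$, so that $\mathcal E$ fails with probability at most $2\delta$. Proposition~\ref{prop:dpe} then gives
\[
\E\,\mathrm{Reg}\le CL\sqrt{D(V/\beta)T}+\delta+6\delta T\le CL^2\sqrt{D(V/\gamma)T}+1/T .
\]

\textbf{Case 1: $\kappa>2$.} Let every center be the least squares estimate $\hat\theta$. By \eqref{eq:sn} with $M=V$, with probability at least $1-\delta$,
\[
\|\hat\theta-\theta\|_V^2\le\|S\|^2_{\Voff^{-1}}\le2\|S\|^2_{(V+\Voff)^{-1}}\le2d\log(1+\kappa)+4\log(1/\delta).
\]
Take $\beta$ to be the right side.

\textbf{Case 2: $\kappa\le2$.} Form $Y$ as in Lemma~\ref{lem:transfer}. Draw independent $G_1,\dots,G_{l_{\max}}\sim\Nor(0,3l_{\max}V^{-1})$, with average $\bar G$, and set
\[
\theta^{(l)}=Y+G_l-\bar G,\qquad\beta=6l_{\max}\big(\Gamma+\log(2Kl_{\max}/\delta^2)\big).
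\]
The algorithm depends on the log only through $Y$. Let $f(y)$ be the probability that $\mathcal E$ fails when $Y=y$.

If $Y$ is replaced by $Y_0$, a covariance computation shows that the centers are independent with law $\Nor(\theta,3l_{\max}V^{-1})$. Then $\theta^{(l)}$ is independent of $(\A_l,M_l)$. The variable $x^\top U(\theta^{(l)}-\theta)$ in \eqref{eq:E} is conditionally a centered Gaussian with variance $3l_{\max}\|x\|_U^2/\beta$. Hence
\[
\E f(Y_0)\le2Kl_{\max}\,e^{-\beta/(6l_{\max})}=\delta^2e^{-\Gamma},
\]
and Lemma~\ref{lem:transfer} gives $\E f(Y)\le2\delta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:private}}\label{app:private}

Let $h=1/\sqrt{\log(3/\zeta)}\le1/2$ and $t=\min\{\kappa-1,1\}/4$.

\textbf{Step 1: A Gaussian nearly contains an independent sign.} We construct independent variables $X\in\R$ and $\varsigma\in\{\pm1\}$, with $\varsigma$ uniform, such that $X+h\varsigma$ is within total variation distance $\zeta$ of $\Nor(0,1)$. Let $\varphi$ be the standard normal density, and put
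\[
q(x)=2\sum_{j\ge0}(-1)^j\varphi\big(|x|+(2j+1)h\big),\qquad\bar q(x)=\tfrac12\big(q(x-h)+q(x+h)\big).
\]
The terms of the series decrease in magnitude, so $q\ge0$. For $|x|\ge h$ the two series in $\bar q$ telescope, and $\bar q(x)=\varphi(x)$. For $|x|<h$, Poisson summation gives
\[
|\varphi(x)-\bar q(x)|=\Big|\sum_{j\in\mathbb Z}(-1)^j\varphi(x+2jh)\Big|\le\frac1{2h}\sum_{r\in\mathbb Z\text{ odd}}e^{-\pi^2r^2/(8h^2)}\le\frac{3e^{-1/h^2}}{2h}=\frac\zeta{2h}.
\]
So $\|\bar q-\varphi\|_1\le\zeta$. Let $X$ have density $q/\int q$. Then $X+h\varsigma$ has density $\bar q/\int\bar q$, whose $L^1$ distance from $\varphi$ is at most $2\zeta$, as required.

\textbf{Step 2: The logger.} Draw $\psi\sim\Nor(0,1)$ and let $\theta=(\sigma th/\sqrt2,\ \psi)$. The logger paired with $\theta$ has $\sigma$ and $\psi$ built in as constants. It pulls $e_1/\sqrt n$ exactly $n$ times and computes
\[
W=n^{-1/2}\sum_{i\le n}y_i,\qquad Z=\sqrt2\,(\psi-W/2).
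\]
It draws $\varsigma$ from the conditional law given $X+h\varsigma=Z$ in Step~1, and sets $s=\sigma\varsigma$. It then pulls $(e_0-ste_1)/\sqrt n$ exactly $n$ times. The Gram matrix has determinant $1$ and trace $2+t^2\le e^t+e^{-t}$, so its eigenvalues lie in $[e^{-t},e^t]$.

\textbf{Step 3: The leak.} Given the first $n$ rewards, $\psi\sim\Nor(W/2,1/2)$. Thus $Z$ is standard normal and independent of those rewards, and $\psi=W/2+Z/\sqrt2$. Replace $(Z,\varsigma)$ by the pair $(X+h\varsigma,\varsigma)$ of Step~1, drawn independently of the first $n$ rewards. This changes the law of $(\Dl,\theta)$ by at most $\zeta$ in total variation.

After the replacement, $s$ is uniform and independent of $X$ and of the first $n$ rewards, whatever the value of $\sigma$. Moreover,
\[
\theta=\xi+\sigma v,\qquad\xi=\big(0,\ W/2+X/\sqrt2\big),\qquad v=\tfrac h{\sqrt2}\,(t,s).
\]
Since $\ip{e_0-ste_1}v=0$, the last $n$ rewards do not involve $\sigma$ either. This is property (ii).

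Finally, multiply the arms by $e^{t/2}$ and divide $\theta,\xi,v$ by $e^{t/2}$. Mean rewards are unchanged. The spread is $e^{2t}\le1+4t\le\kappa$, and the amplitude is $e^{-t/2}th/\sqrt2\ge th/2$. \hfill$\square$

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}\label{app:lower}

\textbf{Step 1: From hidden directions to regret.}

\begin{lemma}\label{lem:reduce}
Let $f_1,\dots,f_k\in\R^d$ be orthonormal, let $\rho,B>0$, and put $\Delta=\min\{1,\sqrt{k/(8T)},\rho/\sqrt{\nu_k}\}$. Let $n\ge\max\{9\nu_d,\,8TB^2,\,4B^2/\Delta^2\}$, and let $\Z$ be a set of at most $3d$ vectors of norm at most $3$. Let $(\tilde\Dl,\xi,v_1,\dots,v_k)$ be random, with
\[
\ip{f_i}\xi=0,\qquad\ip{f_i}{v_j}=\rho\mathbf 1\{i=j\},\qquad\max_{z\in\Z}|\ip z{v_j}|\le B .
\]
Suppose that for every $j\le k$ and $\tau\in\{\pm1\}$ there is a random pair $(\theta,\pi)$ such that:
\begin{enumerate}
\item[(a)] $\pi$ is $(I,\kappa)$-stable on the arms $\Z/\sqrt n$, and $\ip{f_i}\theta=\tau\rho\mathbf 1\{i=j\}$;
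\item[(b)] $(\Dl,\theta)$ is within total variation distance $1/16$ of $(\tilde\Dl,\xi+\tau v_j)$;
\item[(c)] $\max_{z\in\Z}|\ip z\theta|\le B$ with probability at least $15/16$.
\end{enumerate}
Then $\Rmm\ge T\Delta/16$. If all these loggers coincide, then $\Rkn\ge T\Delta/16$.
\end{lemma}

\begin{proof}
Let the action set consist of $\Z/\sqrt n$ and the arms $\pm x_j$, where $x_j=(\Delta/\rho)f_j$. It has at most $5d$ elements. Let $V=\operatorname{diag}(\nu_1,\dots,\nu_d)$, and let $O$ be an orthogonal matrix with $Of_j=e_j$. The maps $a\mapsto V^{1/2}Oa$ and $\theta\mapsto V^{-1/2}O\theta$ preserve mean rewards and make the loggers $(V,\kappa)$-stable. They also send every arm into the unit ball, because $3\sqrt{\nu_d/n}\le1$ and $(\Delta/\rho)\sqrt{\nu_j}\le1$. We may therefore argue in the original coordinates.

Fix a learner. Draw $(\tilde\Dl,\xi,v_1,\dots,v_k)$ and give it $\tilde\Dl$. Let $P_0$ be the joint law of this tuple and the online history when the online parameter is $\xi$. Define $P_{j,\tau}$ in the same way, with online parameter $\xi+\tau v_j$. Choose $j$ so that $x_j$ and $-x_j$ together receive at most $T/k$ pulls in $P_0$-expectation. Choose $\tau$ so that $\tau x_j$ receives at most $T/2$. By the chain rule,
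\[
\mathrm{KL}(P_0\,\|\,P_{j,\tau})=\frac12\,\E_0\sum_{t\le T}\ip{A_t}{v_j}^2\le\frac12\Big(\frac{\Delta^2T}k+\frac{TB^2}n\Big)\le\frac18 .
\]
By Pinsker's inequality, the two laws are within distance $1/4$. Let $p$ be the fraction of rounds in which $\tau x_j$ is not played. Then $\E_{j,\tau}\,p\ge1/4$.

Now run the learner on the pair $(\theta,\pi)$ attached to $(j,\tau)$. Online play is a Markov kernel applied to the log and the parameter. So (b) and (c) give $\E[p\mathbf 1_G]\ge1/8$, where $G$ is the event in (c). On $G$, the arm $\tau x_j$ has mean $\Delta$, and every other arm has mean in $[-\Delta,\Delta/2]$. Hence Assumption~\ref{ass} holds and $\mathrm{Reg}\ge pT\Delta/2$. Some realization of $(\theta,\pi)$ in $G$ therefore has expected regret at least $T\Delta/16$.
\end{proof}

\textbf{Step 2: Products of cloaks.} Place $N$ independent copies of a cloak on disjoint blocks of coordinates of $\R^d$, and run their loggers in turn. On each remaining coordinate $i$, set $\theta_i=0$ and pull $e_i/\sqrt n$ exactly $n$ times. The combined logger is $(I,\kappa)$-stable and uses at most $3d$ arms.

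Take independent copies of the triple in Definition~\ref{def:cloak}. Concatenate them into $\tilde\Dl$ and $\xi$, using pure noise and zeros on the remaining coordinates, and let $v^i\in\R^d$ be the copy of $v$ in block $i$. Affinities multiply, so for every sign vector $\sigma\in\{\pm1\}^N$,
\begin{equation}\label{eq:product}
\mathrm{TV}\Big((\Dl,\theta),\ \big(\tilde\Dl,\ \xi+\textstyle\sum_i\sigma_iv^i\big)\Big)\le\sqrt{2N\zeta}.
\end{equation}

Take $\zeta=1/(512d)$, so that this is at most $1/16$. Let $N$ be the largest power of two for which the blocks fit. Let $H_1,\dots,H_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Let $f_j$ equal $H_j/\sqrt N$ on the carriers and zero elsewhere, and put $v_j=\sum_iH_{ji}v^i$. Attach to $(j,\tau)$ the sign vector $\sigma=\tau H_j$. Each $z\in\Z$ meets at most one block, so $|\ip z{v_j}|\le3$. Thus, for large $n$, Lemma~\ref{lem:reduce} applies with $\rho=\alpha\sqrt N$, any $k\le N$, and any $B\ge3$ for which (c) holds.

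\textbf{Step 3: The final bound.} Let $k^*$ attain $D=\min\{k^*,\gamma T/\nu_{k^*}\}$. It suffices to apply Lemma~\ref{lem:reduce} with
\begin{equation}\label{eq:need}
\frac{c\,k^*}{\log(2d)}\le k\le k^*,\qquad\rho^2\ge\frac{c\,\gamma}{\log(2d)},
\end{equation}
since then $\nu_k\le\nu_{k^*}$ and $\Delta^2\ge\min\{1,\,cD/(8T\log(2d))\}$.

Suppose that $\gamma$ is at most a universal constant $\gamma_0\ge2$. Use the fixed design that pulls each $e_i/\sqrt n$ exactly $n$ times. Take $k=k^*$, $f_j=e_j$, $\rho=1/8$, $B=1$, $\xi=0$, $v_j=\rho e_j$ and $\theta=\tau v_j$, and let $\tilde\Dl$ be the log under the zero parameter. Pinsker's inequality bounds the distance in (b) by $\rho/2=1/16$, and \eqref{eq:need} holds.

Suppose that $\gamma>\gamma_0$. Then $d\ge2$ and $\gamma\le2d\min\{\kappa-1,1\}^2$. Use Step~2 with the cloak of Lemma~\ref{lem:private}, so that $N\ge d/4$. A union bound gives (c) with $B=3+\sqrt{2\log(32d)}$. With $k=\min\{k^*,N\}$, condition \eqref{eq:need} holds again. \hfill$\square$

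\section{Proof of results in Section~\ref{sec:known}}

\subsection{Proof of Lemma~\ref{lem:public}}\label{app:public}

Here $\Z=\{2e_i,\ 2(e_0\pm e_i):1\le i\le b\}$. It has $3b$ elements, each of norm at most $3$, and $|\ip z\theta|\le2$ for each of them.

\textbf{Step 1: Stability.} The Gram matrix is
\[
4\sum_{i=1}^bt_ie_ie_i^\top+4(e_0-se_J)(e_0-se_J)^\top,\qquad\text{with }1\le t_i\le b .
\]
It is at most $4(b+2)I$. Since $x_J^2+(x_0-sx_J)^2\ge(x_0^2+x_J^2)/3$, it is at least $I$.

\textbf{Step 2: A tie occurs and the other shares are learned.} Draw $bn$ rewards for each share in advance, and let $W_{i,t}$ be the value of $W_i$ after $t$ of them. Given the shares, these $b$ walks are independent.

By symmetry, consider a share with $\psi_i=1$. Then $W_{i,n}$ and $W_{i,2n}-W_{i,n}$ are independent $\Nor(1,1)$ variables, so
\[
\mathbb P(W_{i,n}<0<W_{i,2n})\ge\mathbb P(-1<W_{i,n}<0)\cdot\tfrac12>0.06 .
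\]
The probability that some step of the walk between times $n$ and $2n$ exceeds $\sqrt\zeta$ in magnitude is at most $2n\exp(-(\sqrt{\zeta n}-1)^2/2)$. This is below $0.01$ by the condition on $n$. A walk with steps of size at most $\sqrt\zeta$ cannot change sign without entering $[-\sqrt\zeta,\sqrt\zeta]$. Hence the probability that there is no tie is at most $0.95^b\le\zeta/4$.

Every share $i\ne J$ is pulled exactly $bn$ times, and $\psi_iW_{i,bn}\sim\Nor(b,b)$. Write $\hat\psi_i=\operatorname{sign}W_i$. The probability that $\hat\psi_i\ne\psi_i$ for some $i\ne J$ is at most $be^{-b/2}\le\zeta/4$.

\textbf{Step 3: The affinity before the last arm.} Let $\omega$ be the part of the log produced by the loop. Let $Q$ be its law when $\psi$ is uniform on $\{\pm1\}^b$. The logger is deterministic, so the likelihood of $\omega$, as a function of $\psi$, is proportional to $\exp(\sum_i\psi_iW_i)$. The posterior under the uniform prior is therefore
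\[
p_\omega(\psi)=\prod_{i=1}^b\frac{1+\psi_i\tanh W_i}2 .
\]
Conditioning the uniform prior on $\prod_i\psi_i=\sigma$ shows that the joint law of $(\omega,\psi)$ under the sign $\sigma$ is
\[
P_\sigma(d\omega,\psi)=2\,Q(d\omega)\,p_\omega(\psi)\,\mathbf 1\{\textstyle\prod_i\psi_i=\sigma\}.
\]
Define $\tilde P_\sigma$ by drawing $\omega\sim Q$ and setting $\psi_i=\hat\psi_i$ for $i\ne J$ and $\psi_J=s\sigma$. These shares multiply to $\sigma$. Put
\[
r=s\tanh W_J,\qquad q=\prod_{i\ne J}\frac{1+|\tanh W_i|}2 .
\]
Then $\mathrm{aff}(P_\sigma,\tilde P_\sigma)=\E_Q\sqrt{q\,(1+\sigma r)}$.

Negating all rewards of the first share preserves $Q$, $J$ and $q$, and changes the sign of $r$. So the affinity is the same for both values of $\sigma$, and we may average over them. We have $\frac12(\sqrt{1+r}+\sqrt{1-r})\ge1-r^2/2$ and $\sqrt q\ge q$. Hence
\[
\mathrm{aff}(P_\sigma,\tilde P_\sigma)\ge1-\E_Q(1-q)-\tfrac12\E_Q\,r^2 .
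\]
Here $\E_Q(1-q)$ is the probability that $\hat\psi_i\ne\psi_i$ for some $i\ne J$, which is at most $\zeta/4$. Also, $r^2\le\zeta$ when there is a tie, and $r^2\le1$ always. The affinity is thus at least $1-\zeta/4-\frac12(\zeta+\zeta/4)\ge1-\zeta$.

\textbf{Step 4: The last arm.} Generating the last $n$ rewards applies one Markov kernel to both laws, and so does not decrease the affinity. Under $\tilde P_\sigma$,
\[
\theta=\xi+\sigma v,\qquad\xi=\tfrac12\sum_{i\ne J}\hat\psi_ie_i,\qquad v=\tfrac12(e_0+se_J).
\]
The arm $e_0-se_J$ is orthogonal to both $\xi$ and $v$, so its rewards are pure noise. The joint law of the completed log, $\xi$ and $v$ therefore does not depend on $\sigma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

Here $\gamma=1+d$. If $d$ is below a universal constant, the fixed design in Step~3 of Appendix~\ref{app:lower} proves the claim.

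Otherwise, use Step~2 of that appendix with the cloak of Lemma~\ref{lem:public}. Its spread is $4(b+2)\le C\log(2d)\le\kappa$. We have $N\ge d/(2b+2)\ge cd/\log(2d)$ and $\rho^2=N/4$, and (c) holds with $B=3$. With $k=\min\{k^*,N\}$, condition \eqref{eq:need} is satisfied. The combined logger is deterministic and does not depend on $(j,\tau)$. Lemma~\ref{lem:reduce} therefore gives the bound on $\Rkn$.

In both cases $\rho\ge1/8$ and $B\le3$. All requirements on $n$ are thus met by $n=\lceil C\max\{T,\nu_d,d\log(2d)\}\rceil$, and the logger makes at most $Cdn\log(2d)$ pulls. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

We use the theorem of \citet{kashin} in the following form; see \citet{lv}. There is a universal $c_0>0$ such that, whenever $N_0\ge2k$, some matrix $F\in\R^{k\times N_0}$ with orthonormal rows maps the cube $[-1,1]^{N_0}$ onto a set containing the centered Euclidean ball of radius $c_0\sqrt{N_0}$.

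Take the public cloak with $\zeta=\delta^2/(8d)$. Then $b=O(L)$, and its spread is $\kappa=4(b+2)=O(L)$. Choose an integer $m=O(L)$ with $2^{-m}\sqrt{\kappa d}\le\delta$, and let $N_0=\lfloor d/(m(b+1))\rfloor$. If $c$ is small enough, the assumption on $k$ gives $N_0\ge2k$ and $c\sqrt d/L\le c_0\sqrt{N_0}/2$.

Form the product of $mN_0$ cloaks, indexed by pairs $(i,r)$ with $1\le i\le N_0$ and $1\le r\le m$. Let $Q$ be the law of $\tilde\Dl$. By \eqref{eq:product}, for every choice of signs $\sigma_{ir}$, the log is within distance $\delta/2$ of $Q$.

Write $\theta_{ir}$ for the carriers. Let $\mu=(\sum_{r\le m}4^{-r})^{1/2}\in[1/2,1]$, and define $P:\R^d\to\R^k$ by
\[
P\theta=F\,\Big(\mu^{-1}\sum_{r\le m}2^{-r}\theta_{ir}\Big)_{i\le N_0}.
\]
The rows of $P$ are orthonormal.

Let $\|u\|\le c_0\sqrt{N_0}/2$. Then $2\mu u=Fx$ for some $x\in[-1,1]^{N_0}$. Choose signs with $|x_i-\sum_r2^{-r}\sigma_{ir}|\le2^{-m}$ for every $i$. The carriers equal $\sigma_{ir}/2$, so every $\theta$ in the finite support of the corresponding prior satisfies $\|u-P\theta\|\le2^{-m}\sqrt d$.

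Replace each such $\theta$ by $\theta'=\theta+P^\top(u-P\theta)$, so that $P\theta'=u$. The Kullback--Leibler divergence between the logs under $\theta$ and $\theta'$ is
\[
\tfrac12\,\E\|\theta-\theta'\|^2_{\Voff}\le\tfrac12\,\kappa\,4^{-m}d\le\delta^2/2 .
\]
By Pinsker's inequality, the replacement moves the law of the log by at most $\delta/2$. The log is now within distance $\delta$ of $Q$. Finally, rotate $\R^d$ so that $P$ becomes the projection onto the first $k$ coordinates. \hfill$\square$

\end{document}
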